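# OPTIMALITY CONDITIONS WITHOUT REMAINDER FOR THE ABSTRACT CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

We study the program

(P) minimize $f(x)$, subject to $g(x)\in -S$,

where $f$ is convex, $g$ is $S$-convex and $S$ is a closed convex cone in a Fréchet space. The multiplier rule of Borwein and Wolkowicz needs no constraint qualification, but it keeps a 'remainder' of constraints, besides the equality constraints, outside the Lagrangian. We show that the remainder can be deleted in every such program if and only if $S$ is facially dual complete and all its finite dimensional sections are polyhedral. For affine constraints we then allow additional variables. Second-order cones, three dimensional cones and their finite products are exact linear images of remainder-free cones in $c_0$. The positive semidefinite cone of order three or more is not a continuous linear image of a remainder-free cone in any separable Fréchet space.

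*Key words:* Cone-convex, Optimality Conditions, Equality Set, Polyhedral Section, Lift, Second-order Cone, Semidefinite Cone.

## 1. Introduction

Our subject is the program

$$\text{(P)}\qquad \text{minimize } f(x),\quad \text{subject to } g(x)\in -S .$$

For finitely many real constraints, Ben-Israel, Ben-Tal and Zlobec [1] characterized optimality without a constraint qualification. The constraints which vanish on the whole feasible set are kept as side conditions, and all the others receive multipliers. Following Craven and Zlobec [5], Borwein and Wolkowicz [4] treated a general cone. They split the scalar constraints $qg(x)\le0$ into the equality set, a compact set $Q$ and a *remainder* $\mathcal R$, which is also kept as a side condition. They gave sufficient conditions for omitting $\mathcal R$ [4, Corollary 4.2]. The remainder can be very large: in a semidefinite program without a Slater point, the side conditions always reproduce the entire constraint (Example 6.3).

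We ask two questions. For which cones can the remainder always be deleted? When it cannot, can it be removed by adding variables?

Other work avoids the remainder by changing the form of the conditions. Facial reduction [3] replaces $S$ by a face, Ramana [20] enlarges the dual, and Jeyakumar, Lee and Dinh [12] use limits of multipliers. The closest result to our first question appears to be that of Shapiro and Nemirovski [22]: in finite dimensions, only polyhedral cones never produce a duality gap in linear conic problems. Our answer, in Fréchet spaces, involves polyhedrality in the sense of Klee [15].

The second question concerns lifts of cones [11]. The second-order cone has small approximate polyhedral lifts [2], but no exact one of finite dimension. We construct an exact lift in $c_0$ which is polyhedral in Klee's sense and needs no remainder. In the other direction, Fawzi [8] showed that the $3\times3$ semidefinite cone has no lift to finitely many second-order cones, and Saunderson [21] extended this to factors with short chains of faces. We show that it has no Klee polyhedral lift in any separable Fréchet space. Together the two results settle the question of separable lifts for all symmetric cones.

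Section 2 fixes the definitions, and Section 3 develops the geometry of cones with polyhedral sections. Section 4 answers the first question (Theorems 4.1 and 4.2). Section 5 contains the construction and the obstruction (Theorems 5.1 and 5.2). Section 6 gives three examples.

## 2. Preliminaries

Throughout, $X$ is a real locally convex space, $Y$ is a Fréchet space, $S\subset Y$ is a closed convex cone and $g:X\to Y$ is $S$-convex. The convex function $f:X\to R\cup\{\infty\}$ is finite on the feasible set $F$, and the value $\mu$ of (P) is finite. We write $y\le z$ for $z-y\in S$. For $C\subset Y$, the symbols $C^+$ and $C^\perp$ denote the continuous linear functionals which are nonnegative, respectively zero, on $C$. Put

$$\mathcal P^==\{q\in S^+: qg=0\text{ on }F\},\qquad F^==\{x: qg(x)\le0\text{ for all }q\in\mathcal P^=\},$$

and $S^+(a)=S^+\cap g(a)^\perp$ for $a\in F$.

Deleting the remainder from [4, Corollary 4.1], with generating set $S^+$, leaves two statements. The *multiplier condition* is

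$$\mu=\inf\{f(x)+s^+g(x):x\in F^=\}\quad\text{for some }s^+\in S^+. \tag{2.1}$$

The *directional condition* at $a\in F$ says that $a$ is optimal if and only if the system

$$\nabla f(a;d)<0,\quad \nabla qg(a;d)\le0\ \text{ for all }q\in S^+(a),\quad d\in\operatorname{cone}(F^=-a) \tag{2.2}$$

is inconsistent. A smaller generating set only enlarges $F^=$ and drops inequalities from (2.2), so $S^+$ is the most favourable choice. We call $S$ *remainder-free* if (2.1) holds for every program (P) with cone $S$.

If $x\in F$ and $f(x)<f(a)$, then $d=x-a$ solves (2.2). If $a$ is optimal and (2.1) holds, then $s^+\in S^+(a)$ and $a$ minimizes $f+s^+g$ on $F^=$, so (2.2) is inconsistent. Thus the multiplier condition implies the directional condition.

A *face* of $S$ is a nonempty convex subcone $E$ such that $0\le y\le z\in E$ implies $y\in E$. The smallest face containing $s\in S$ is

$$S_s=\{y\in S:y\le Ms\text{ for some }M\ge0\}.$$

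The cone $S$ is *facially dual complete*, or *nice* [3, 19], if $E^+=S^++E^\perp$ for every face $E$. We call $S$ a *Klee cone* if its intersection with each finite dimensional subspace is polyhedral. By the bipolar theorem,

$$\overline{S+Rs}=\{y:qy\ge0\text{ for all }q\in S^+\cap s^\perp\}. \tag{2.3}$$

We use the following known results.

(A) *The standard multiplier theorem* [17, p. 217; 4, Theorem 3.1]. Let $E$ be a convex cone in a locally convex space $L$, let $\Omega$ be convex, and let $g:\Omega\to L$ be $E$-convex. Suppose $-g(\hat x)\in\operatorname{int}E$ for some $\hat x\in\Omega\cap\operatorname{dom}f$. If $\inf\{f(x):x\in\Omega,\ g(x)\in-E\}$ is finite, then it equals $\inf_\Omega(f+\phi g)$ for some $\phi\in E^+$.

(B) A normed space whose closed unit ball is compact in some Hausdorff locally convex topology is isometric to a dual Banach space [18].

(C) A Banach space is *polyhedral* if the unit balls of its finite dimensional subspaces are polytopes. An infinite dimensional polyhedral Banach space is not a dual space [16], and it contains an isomorphic copy of $c_0$ [9].

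(D) In Polish spaces, projections of Borel sets have the Baire property, and comeagre many sections of a comeagre subset of a product are comeagre [13, 21.6 and 8.41].

The next lemma is classical (compare [14]).

**Lemma 2.1.** *Let $C$ be a finite dimensional convex cone such that $C+Rs$ is closed for all $s\in C$. Then $C$ is polyhedral.*

**Proof.** We use induction on $\dim C-\dim(C\cap-C)$, and may assume that $C$ is pointed. Let $0\ne s\in C$ and $T=C+Rs$. Since $T+R(u+\alpha s)=C+R(s+u)$ for $u\in C$, the induction hypothesis shows that $T$ is polyhedral. As $T=\operatorname{cone}(C-s)$ is finitely generated, $C$ and $T$ agree on an open neighbourhood of $s$. For $u\in C$ in this neighbourhood, $u\pm\varepsilon s\in C$ for small $\varepsilon$. Hence the neighbourhood meets at most one extreme ray of $C$. By compactness of the unit sphere, $C$ has finitely many extreme rays. ∎

## 3. Cones with polyhedral sections

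In this section $S$ is a Klee cone, and $p_1\le p_2\le\cdots$ are seminorms defining the topology of $Y$. Lemmas 3.2–3.4 are versions for cones of the structure theory of infinite dimensional polytopes in Banach spaces [9, 10]. In particular, Lemma 3.4 corresponds to Fonf's theorem on true faces (see also [6]). We derive them from a chain condition.

**Lemma 3.1.** *There is no sequence $(s_n)$ in $S$ with $s_n\notin S_{s_1+\dots+s_{n-1}}$ for all $n\ge2$. Consequently:*

(a) *every increasing sequence of faces is eventually constant;*

(b) *every nonempty convex $C\subset S$ contains a point $s$ with $C\subset S_s$. In particular, every face has the form $S_s$.*

**Proof.** Given such a sequence, rescale it so that $p_n(s_n)\le2^{-n}$. Put

$$u=\sum s_k,\qquad v=\sum 2k\,s_k,\qquad w=\sum k^2s_k .$$

The set $\Pi=\{(\alpha,\beta):u-\alpha v+\beta w\in S\}$ is a polyhedron. It contains the parabola $\beta=\alpha^2$, because $u-\alpha v+\alpha^2w=\sum(1-k\alpha)^2s_k$. So each of its finitely many defining inequalities $c_0+c_1\alpha+c_2\beta\ge0$ has either $c_0>0$ or $c_0=c_1=0$. Hence $(1/n,0)\in\Pi$ for large $n$, and

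$$0\le\sum_k(1-2k/n)s_k\le s_1+\dots+s_{n-1}-s_n,$$

a contradiction. Part (a) follows at once. If (b) failed, we could choose each $s_n\in C$ outside the smallest face containing the average of its predecessors. ∎

**Lemma 3.2.** *The subspace $Z=S-S$ is closed, and $S$ has nonempty interior in $Z$.*

**Proof.** Choose $e$ with $S=S_e$, and let $B=\{y:-e\le y\le e\}$. This set is closed, convex, symmetric and absorbing in $Z$, and its finite dimensional sections are polyhedra. Let $|\cdot|$ be its gauge on $Z$.

Suppose that $|\cdot|$ is discontinuous. It is then discontinuous on each relatively closed subspace of finite codimension in $Z$. So we can choose inductively $b_n\in Z$ and, by separation, $h_n\in Y^*$ with

$$|b_n|=2,\quad p_n(b_n)\le6^{-n},\quad h_kb_n=0\ (k<n),\quad \sup_B h_n\le1<h_nb_n .$$

Let $W$ be the linear space of sums of convergent series $\sum c_kb_k$. If such a sum lies in $B$, then applying $h_n$ gives $|c_n|\le1+2\sum_{k<n}|c_k|$, whence $|c_n|\le3^{n-1}$. Thus $B\cap W$ is the intersection of $B$ with a continuous image of $\prod[-3^{n-1},3^{n-1}]$, and is compact. It contains the independent vectors $b_n/2$. By (B), it is the unit ball of an infinite dimensional dual space. This space is polyhedral, contrary to (C).

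Hence $B$ is a neighbourhood of $0$ in $Z$. Being closed in $Y$, it is also a neighbourhood of $0$ in $\overline Z$. So $Z=\overline Z$, and $e+B\subset S$. ∎

**Lemma 3.3.** *Let $s\in S$ and $L_s=\{y:qy=0\text{ for all }q\in S^+\cap s^\perp\}$. Then $S+Rs$ is closed, $S_s=S\cap L_s$, and $s$ is interior to $S_s$ in $L_s$.*

**Proof.** Let $e$ be interior to $S$ in $Z$, let $d\in\overline{S+Rs}$, and put $V=\operatorname{span}\{e,s,d\}$. For every $\varepsilon>0$ the point $d+\varepsilon e$ lies in $S+Rs$, and so in the polyhedral cone $(S\cap V)+Rs$. Hence $d$ lies there too.

By (2.3), $y\in L_s$ if and only if $-Ms\le y\le Ms$ for some $M\ge0$. Thus $S_s=S\cap L_s$, and $s$ is a core point of this closed convex set in the Fréchet space $L_s$. By Baire's theorem it is an interior point. ∎

**Lemma 3.4.** *If $Y$ is separable, there are $q_1,q_2,\ldots\in S^+$ with the following property. For every face $E$ and every $y\in S\setminus E$, some $q_n$ vanishes on $E$ and has $q_ny>0$.*

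**Proof.** By Lemma 3.2 we may assume $\operatorname{int}S\ne\emptyset$. By Lemma 3.1 there is a face $S_t$ which is maximal among those containing $E$ but not $y$. The closed cone $T=S+Rt$ does not contain $-y$.

Let $e\in\operatorname{int}S$. Some point $z=\lambda e-(1-\lambda)y$ with $0<\lambda<1$ lies on the boundary of $T$. Choose $0\ne q\in T^+$ with $qz=0$. Then $qt=0$ and $qy>0$, so $S\cap\ker q=S_t$ by maximality. Writing $z=u+\alpha t$ with $u\in S$, we get $u\in S_t$ and $z\in L_t$. Thus $e\in L_t+Ry$. Since $e$ was arbitrary, $L_t$ is a hyperplane. Therefore $L_t=\ker q$, and $S\cap\ker q$ has nonempty interior $I_q$ in $\ker q$.

Now fix $e\in\operatorname{int}S$, and consider all $q\in S^+$ with $qe=1$ and $I_q\ne\emptyset$. The open sets $I_q+Re$ are pairwise disjoint. Indeed, a line parallel to $e$ meets the boundary of $S$ only once, and a member of $S^+$ vanishing at a point of $I_q$ vanishes on $\ker q$. By separability there are only countably many such $q$. ∎

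## 4. Characterization of optimality without remainder

We first reduce (P) to a problem with a Slater point.

**Lemma 4.1.** *Let $S$ be a Klee cone. For each program (P) there are $s\in S$ and $\phi\in(S_s)^+$ such that $g(F^=)\subset L_s$ and*

$$\mu=\inf\{f(x)+\phi g(x):x\in F^=\}.$$

**Proof.** Apply Lemma 3.1(b) to the convex hull of $-g(F)$. By $S$-convexity we obtain $\hat x\in F$ such that $s=-g(\hat x)$ satisfies $-g(F)\subset S_s$. Hence $\mathcal P^==S^+\cap s^\perp$. By (2.3) and Lemma 3.3,

$$F^==\{x:-g(x)\in S+Rs\}.$$

Let $x\in F^=$ and $x_\lambda=(1-\lambda)\hat x+\lambda x$. For small $\lambda>0$ we have $-g(x_\lambda)\ge(1-\lambda)s-\lambda g(x)\ge0$, so $x_\lambda\in F$. For $q\in\mathcal P^=$ this gives $0=qg(x_\lambda)\le\lambda qg(x)\le0$. Thus $g(x)\in L_s$.

Now (A) applies with $\Omega=F^=$, $L=L_s$ and $E=S_s$. Extend the resulting multiplier continuously to $Y$. ∎

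**Theorem 4.1.** *For a closed convex cone $S$ in a Fréchet space, the following are equivalent:*

(i) *in every program (P), the directional condition holds at each feasible point $a$ at which the one-sided derivatives $g'(a;d)$ exist in $Y$ for all $d$;*

(ii) *the directional condition holds at every feasible point whenever $X=R$ and $f,g$ are affine;*

(iii) *$S+Rs$ is closed for every $s\in S$;*

(iv) *$S$ is a Klee cone.*

**Proof.** (i) ⇒ (ii) is immediate.

(ii) ⇒ (iii): Suppose $z\in\overline{S+Rs}\setminus(S+Rs)$. Take $f(x)=-x$ and $g(x)=-s-xz$. No $x>0$ is feasible, so $0$ is optimal. But $qz\ge0$ for all $q\in S^+(0)$, and $\mathcal P^=\subset S^+(0)$. Hence $d=1$ solves (2.2).

(iii) ⇒ (iv): If $V$ is a finite dimensional subspace and $s\in S\cap V$, then $(S\cap V)+Rs=(S+Rs)\cap V$. Apply Lemma 2.1.

(iv) ⇒ (i): Let $a$ be optimal, and take $s,\phi$ from Lemma 4.1. Then $\phi g(a)=0$. Suppose $d$ satisfies the last two conditions of (2.2), and put $y=g'(a;d)$. Then $y\in L_s$ and $\nabla f(a;d)+\phi y\ge0$. By (2.3) and Lemma 3.3, $-y-Mg(a)\in S$ for some real $M$. This vector lies in $S\cap L_s=S_s$, so $\phi y\le0$. Thus $\nabla f(a;d)\ge0$. ∎

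**Theorem 4.2.** *A closed convex cone in a Fréchet space is remainder-free if and only if it is a facially dual complete Klee cone.*

**Proof.** If $S$ is such a cone, the multiplier $\phi$ of Lemma 4.1 agrees on $L_s=S_s-S_s$ with a member of $S^+$. This gives (2.1).

Conversely, a remainder-free cone satisfies Theorem 4.1(ii), and so is a Klee cone. Let $E=S_s$ be a face and $\phi\in E^+$. Take $X=L_s$, $f=\phi$ and $g(x)=-x$. Then $F=E$, $\mu=0$ and $F^==X$. By (2.1), some $s^+\in S^+$ has $\phi-s^+\ge0$ on the subspace $L_s$. Hence $\phi-s^+\in E^\perp$. ∎

**Corollary 4.1.** *Suppose that $Y$ is finite dimensional, or that $Y$ is a Banach space with no copy of $c_0$ and the order intervals of $S$ are bounded. Then $S$ is remainder-free if and only if it is finitely generated.*

**Proof.** Finitely generated cones are facially dual complete Klee cones. For the converse only the second case needs comment. There the set $B$ of Lemma 3.2 defines an equivalent polyhedral norm on $S-S$, which is finite dimensional by (C). ∎

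## 5. Removal of the remainder by additional variables

Let $S$ now be finite dimensional. A *lift* of $S$ is a closed convex cone $K$ in a separable Fréchet space, together with a continuous linear map $A$ such that $AK=S$. If $g$ is affine, (P) is equivalent to

$$\text{minimize } f(x),\quad\text{subject to } g(x)+Ay=0,\quad y\in K. \tag{5.1}$$

This is an abstract convex program with cone $\{0\}\times K$. Both properties in Theorem 4.2 pass to finite products. So if $K$ is remainder-free, every program (5.1) satisfies the multiplier condition.

**Theorem 5.1.** *Let $G\subset R^m$ be nonempty and compact. Suppose that every affine function which is nonnegative, and not identically zero, on $G$ has only finitely many zeros in $G$. Then $S=\operatorname{cone}(\{1\}\times G)$ has a remainder-free lift in a Banach space isomorphic to a subspace of $c_0$.*

**Proof.** *Step 1: the cone.* We may assume $G\subset[0,1]^m$. Binary expansion maps $(\{0,1\}^{\mathbb N})^m$ continuously and finite-to-one onto the cube. Let $\Gamma$ be the preimage of $G$, and regard functions on $G$ as functions on $\Gamma$.

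Let $\Psi\subset C(\Gamma)$ consist of the affine functions which are nonnegative on $G$ and have maximum $1$ there. This set is compact and contains $1$, and each of its members has finitely many zeros in $\Gamma$.

Put $\delta_n=4^{-n}$. By fixing longer and longer initial strings of digits, we obtain successively finer finite partitions $\mathcal D_n$ of $\Gamma$ into clopen cells. We choose them so that they eventually separate any two points, and so that each $\psi\in\Psi$ oscillates by at most $\delta_n$ on each cell of $\mathcal D_n$.

Let $H_n$ be the finite set of nonnegative functions which are constant on the cells of $\mathcal D_n$, take values in $\delta_n\mathbb Z$, and lie within uniform distance $2^{3-n}$ of $\Psi$. Set

$$\mathcal P=\Psi\cup\bigcup_{n\ge1}H_n\subset C(\Gamma).$$

Each neighbourhood of $\Psi$ contains all but finitely many points of $\mathcal P$, so $\mathcal P$ is compact. The span of $\mathcal P$ contains the affine functions. It also contains the indicator $1_I$ of each $I\in\mathcal D_n$, since $1+\delta_n1_I\in H_n$.

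Let $Y$ be the space of linear functionals on $\operatorname{span}\mathcal P$ whose restrictions to $\mathcal P$ are continuous. It is a closed subspace of $C(\mathcal P)$. With $\xi_i$ the coordinate functions, define

$$K=\{y\in Y:y(h)\ge0\text{ for all }h\in\mathcal P\},\qquad Ay=(y(1),y(\xi_1),\dots,y(\xi_m)).$$

The cone $K$ contains the evaluations $\varepsilon_\gamma$, $\gamma\in\Gamma$, so $AK\supset S$. Every member of $S^+$ acts on $\{1\}\times G$ as a nonnegative multiple of a member of $\Psi$. Since $S$ is closed, $AK=S$.

Enumerate $\mathcal P\setminus\Psi$ as $(h^j)$, and let $\psi^j\in\Psi$ be nearest to $h^j$. By uniform continuity, $y\mapsto(Ay,(y(h^j-\psi^j))_j)$ maps $Y$ into $R^{m+1}\times c_0$. This map is an isomorphic embedding.

*Step 2: the points above the boundary of $S$.* Fix $\psi\in\Psi$, with zero set $N\subset\Gamma$. Let $\psi_n$ be the largest minorant of $\psi$ which is constant on the cells of $\mathcal D_n$ and takes values in $\delta_n\mathbb Z$. Put $\psi_0=0$. Then $\psi_n\in H_n$ and

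$$0\le\psi_{n-1}\le\psi_n\le\psi\le\psi_n+2\delta_n .$$

Define $h_n=\psi_n+(2^n-2)(\psi_n-\psi_{n-1})$. By telescoping,

$$\sum_{k=1}^n2^{-k}h_k=(1-2^{-n})\psi_n. \tag{5.2}$$

Let $\mathcal A_\psi$ consist of all $h_n$, and of all $h_n\pm\delta_n1_I$ with $I\in\mathcal D_n$ and $\psi_n>0$ on $I$. These functions belong to $H_n$, because $h_n\ge\psi_n$ and $-2\delta_n\le h_n-\psi\le2^{3-n}-16\delta_n$. We claim that, for $y\in Y$,

$$y\ge0\text{ on }\mathcal A_\psi,\ \ y(\psi)=0\quad\Longrightarrow\quad y=0\text{ on }\mathcal A_\psi,\ \ y\in\operatorname{span}\{\varepsilon_\gamma:\gamma\in N\}. \tag{5.3}$$

Indeed, $y(\psi_n)\to y(\psi)=0$, so (5.2) forces $y(h_n)=0$ for all $n$. It follows that $y(1_I)=0$ whenever $I\in\mathcal D_n$ and $\psi_n>0$ on $I$. A cell $J$ disjoint from $N$ is a union of such cells for large $n$, since $\psi$ has a positive minimum on $J$. Hence $y(1_J)=0$.

Let $I_n(\gamma)$ be the cell of $\mathcal D_n$ containing $\gamma\in N$. Once $\mathcal D_n$ separates the finite set $N$, the number $c_\gamma=y(1_{I_n(\gamma)})$ is independent of $n$. So $y-\sum c_\gamma\varepsilon_\gamma$ vanishes on $\bigcup H_n$, which is dense in $\mathcal P$. This proves (5.3).

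For one such $n$, put $k_\gamma=\delta_n^{-1}\psi_n+1_{I_n(\gamma)}$. This is a positive multiple of a member of $H_n$. It equals $1$ at $\gamma$ and $0$ on the rest of $N$.

*Step 3: $K$ is a Klee cone.* Let $s\in K$ and $d\in\overline{K+Rs}$. Then $d(h)\ge0$ whenever $h\in\mathcal P$ and $s(h)=0$. By Theorem 4.1 it suffices to find $M$ with $d+Ms\in K$.

Suppose first that $s(\psi)=d(\psi)=0$ for some $\psi\in\Psi$. By (5.3), $s$ vanishes on $\mathcal A_\psi$. So $d\ge0$ there, and (5.3) applies to $d$ as well. Thus $s=\sum_Na_\gamma\varepsilon_\gamma$ and $d=\sum_Nc_\gamma\varepsilon_\gamma$. Evaluation at $k_\gamma$ shows that $a_\gamma\ge0$, and that $c_\gamma\ge0$ when $a_\gamma=0$. Hence $d+Ms\in K$ for large $M$.

Otherwise $d(\psi)>0$ whenever $\psi\in\Psi$ and $s(\psi)=0$. By compactness, $d+Ms>0$ on $\Psi$ for some $M$. The same inequality then holds at all but finitely many points of $\mathcal P$. At each exceptional point either $s>0$ or $d\ge0$, so a larger $M$ works.

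*Step 4: $K$ is facially dual complete.* By Lemma 3.1 each face is $E=K_s$ for some $s$. Let $\phi\in E^+$.

If $s(\psi)=0$ for some $\psi\in\Psi$, then $s=\sum_Na_\gamma\varepsilon_\gamma$, and Step 2 gives $E=\operatorname{cone}\{\varepsilon_\gamma:a_\gamma>0\}$. On $E$, the functional $\phi$ agrees with $y\mapsto\sum_{a_\gamma>0}\phi(\varepsilon_\gamma)\,y(k_\gamma)$, which belongs to $K^+$.

If $s>0$ on $\Psi$, then $\mathcal P_0=\{h\in\mathcal P:s(h)=0\}$ is finite, and $s$ is bounded away from zero on $\mathcal P\setminus\mathcal P_0$. Put

$$L=\{y:y=0\text{ on }\mathcal P_0\},\qquad K_1=\{y:y\ge0\text{ on }\mathcal P\setminus\mathcal P_0\}.$$

Then $E=K_1\cap L$ and $s\in L\cap\operatorname{int}K_1$. Apply (A) to the minimization of $\phi$ over $y\in L$ subject to $y\in K_1$. It yields a member of $K_1^+\subset K^+$ which agrees with $\phi$ on $L$.

Theorem 4.2 completes the proof. ∎

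For the semidefinite cone even the directional condition cannot be secured by a lift. Write $\mathbb S^n_+$ for the cone of real positive semidefinite $n\times n$ matrices, and $v(p)=(1,p_1,p_2)^T$ for $p\in R^2$.

**Theorem 5.2.** *Let $S\subset\mathbb S^3_+$ be a closed convex cone containing $v(p)v(p)^T$ for all $p$ in a nonempty open subset of $R^2$. Then $S$ is not a continuous linear image of a Klee cone in a separable Fréchet space.*

**Proof.** Suppose $S=AK$ for such a cone $K$. We shall produce a sequence forbidden by Lemma 3.1.

After an affine change of coordinates, the open set contains $U=(-1,1)\times(-2,2)$. Put $J=(-1,1)$ and $\Lambda=J^2$. For $\ell=(\alpha,\beta)\in\Lambda$ and $\xi\in J$, let

$$\theta(\ell,\xi)=(\xi,\alpha\xi+\beta).$$

The map $\theta:\Lambda\times J\to U$ is continuous and open. We write $[\ell]$ for the segment $\theta(\{\ell\}\times J)$.

Take $q_1,q_2,\ldots\in K^+$ from Lemma 3.4, and set

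$$\Phi(p)=\{y\in K:Ay=v(p)v(p)^T\},\qquad N_n=\{p\in U:q_n=0\text{ on }\Phi(p)\}.$$

The set $U\setminus N_n$ is a projection of a Borel set. By (D), there are relatively closed sets $C_n\subset U$ and a dense $G_\delta$ set $W\subset U$ with

$$W\cap N_n=W\cap C_n\quad\text{for all }n. \tag{5.4}$$

The sets $Z_n=\{\ell\in\Lambda:[\ell]\subset C_n\}$ are closed in $\Lambda$.

*Step 1. Every nonempty open $O\subset\Lambda$ meets both $\operatorname{int}Z_n$ and $\Lambda\setminus Z_n$ for some $n$.*

The set $\theta^{-1}(W)$ is comeagre, and the boundaries of the $Z_n$ are nowhere dense. By (D) there is $\ell=(\alpha,\beta)\in O$, lying on none of these boundaries, such that $W\cap[\ell]$ is dense in $[\ell]$. Choose $p\in W\cap\theta(O\times J)$ outside $[\ell]$.

With $w=(\beta,\alpha,-1)^T$, the set $E=\{y\in K:w^T(Ay)w=0\}$ is a face of $K$. It contains $\Phi(p')$ for all $p'\in[\ell]$, and it misses the nonempty set $\Phi(p)$. By Lemma 3.4, some $n$ has $[\ell]\subset N_n$ and $p\notin N_n$. By (5.4), $\ell\in Z_n$, hence $\ell\in\operatorname{int}Z_n$. Also $p\notin C_n$, so a member of $O$ whose segment passes through $p$ lies outside $Z_n$.

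*Step 2. Let $O\subset\Lambda$ and $J_1,\dots,J_k\subset J$ be nonempty and open. Then there are an index $n$ and nonempty open sets $O'\subset O$, $J_i'\subset J_i$ and $J'_{k+1}\subset J$ with*

$$\theta(O'\times J_i')\subset C_n\quad(i\le k),\qquad\theta(O'\times J'_{k+1})\cap C_n=\emptyset .$$

We may assume that $O$ is a disc. Take $n$ from Step 1. Since $O$ is connected, $\operatorname{int}Z_n$ has a boundary point in $O$. Choose $c\in\operatorname{int}Z_n$ close to that point, and let $\Delta$ be the largest open disc about $c$ inside $\operatorname{int}Z_n$. If $c$ is close enough, the boundary of $\Delta$ contains a point $\ell_0\in O\setminus\operatorname{int}Z_n$.

The set $\Omega=\theta(\Delta\times J)$ is open and contained in $C_n$. The value of $(\alpha,\beta)\mapsto\alpha\xi+\beta$ at $\ell_0$ is also taken in $\Delta$, unless $(\xi,1)$ is parallel to $\ell_0-c$. Hence $\theta(\ell_0,\xi)\in\Omega$ for all $\xi\in J$ with at most one exception.

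Choose nonexceptional $\xi_i\in J_i$. Next choose $\ell_1\in O\setminus Z_n$ so close to $\ell_0$ that $\theta(\ell_1,\xi_i)\in\Omega$ for $i\le k$. Finally choose $\xi_{k+1}$ with $\theta(\ell_1,\xi_{k+1})\notin C_n$. Small neighbourhoods of $\ell_1$ and the $\xi_i$ have the required properties.

*Step 3.* Write $W=\bigcap W_k$, with the $W_k$ open, dense and decreasing. Apply Step 2 successively for $k=1,2,\dots$, obtaining indices $n_k$. At stage $k$, shrink the new sets so that their closures are compact subsets of the preceding ones, and so that $\theta(O'\times J_i')\subset W_k$ for $i\le k+1$. This can be done one index at a time, because $\theta^{-1}(W_k)$ is open and dense.

The nested intersections contain points $\ell,\xi_1,\xi_2,\dots$. The points $p^i=\theta(\ell,\xi_i)$ belong to $W$, so (5.4) gives

$$p^1,\dots,p^k\in N_{n_k},\qquad p^{k+1}\notin N_{n_k}.$$

Take any $y_1\in\Phi(p^1)$, and take $y_{k+1}\in\Phi(p^{k+1})$ with $q_{n_k}y_{k+1}>0$. Since $q_{n_k}$ vanishes at $y_1,\dots,y_k$, we have $y_{k+1}\notin K_{y_1+\dots+y_k}$ for every $k$. This contradicts Lemma 3.1. ∎

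**Corollary 5.1.** (a) *The following cones, and their finite products, have remainder-free lifts: the $p$-order cones with $1<p<\infty$; all closed convex cones of dimension at most three; and the moment cones generated by $\{(1,t,\dots,t^m):0\le t\le1\}$.*

(b) *For $n\ge3$, neither $\mathbb S^n_+$ nor the cone of completely positive $n\times n$ matrices has a lift which is a Klee cone.*

(c) *A symmetric cone has a remainder-free lift if and only if each of its irreducible factors has rank at most two.*

**Proof.** (a) In Theorem 5.1 take $G$ to be, respectively, the unit sphere of the $p$-norm, the set of extreme points of a planar base, and the moment curve. The extreme points of a compact convex planar set form a closed set, and a supporting line contains at most two of them. The remaining cones of dimension at most three are polyhedral.

(b) If $AK=S$ with $K$ a Klee cone and $V$ is a subspace, then $K\cap A^{-1}V$ is a Klee cone with image $S\cap V$. So it suffices to treat $n=3$, which is Theorem 5.2.

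(c) An irreducible symmetric cone of rank at most two is a half-line or a second-order cone. Every other one is a cone of positive semidefinite Hermitian matrices [7], and has $\mathbb S^3_+$ as a linear section. ∎

**Remark 5.1.** It follows that $\mathbb S^3_+$ is not a linear image of a linear section of any product in (a). This contains Fawzi's theorem [8], and it allows factors with arbitrarily long chains of faces, which the criterion of [21] does not. We have not classified all cones with remainder-free lifts, and Theorem 5.2 says nothing about nonseparable spaces.

## 6. Examples

**Example 6.1.** This example shows how a lift removes the remainder. Let $S=\{(t,\xi_1,\xi_2):\xi_1^2+\xi_2^2\le t^2,\ t\ge0\}$, and minimize $-x$ subject to $(1,1,x)\in S$. Here $F=\{0\}$, the equality set is the ray through $(1,-1,0)$, and $F^==R$. The direction $d=1$ solves (2.2), so both conditions fail.

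Now use Theorem 5.1 with $G$ the unit circle, and put $\psi=(1-\xi_1)/2$. The equation $Ay=(1,1,x)$ gives $y(\psi)=0$. By (5.3), all members of $\mathcal A_\psi$ are equality constraints of the lifted program. By (5.3) again, these constraints and the equation force $x=0$.

**Example 6.2.** This example shows that Theorems 4.1 and 4.2 describe different classes of cones. Let

$$S=\{(t,u,y)\in R^2\times c_0:\ 0\le u\le t,\ |y_n|\le t+4^nu\text{ for all }n\}.$$

A nonzero $s\in S$ has $t>0$, so near $s$ the cone is described by finitely many of these inequalities. Hence $S+Rs$ is closed, and $S$ is a Klee cone.

On the face $E$ defined by $u=0$, the functional $\phi=t-\sum2^{-n}y_n$ is nonnegative. The members of $\phi+E^\perp$ have the form $\phi+Mu$. Take $t=1$, $u=4^{-k}$, $y_k=2$, $y_n=1$ for the other $n\le2k$, and $y_n=0$ for $n>2k$. This point lies in $S$, and $\phi+Mu$ takes the value $(M+1)4^{-k}-2^{-k}$ there, which is negative for large $k$. So $S$ is not remainder-free.

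**Example 6.3.** This example shows that the remainder may carry the whole constraint. Let $S=\mathbb S^n_+$, and suppose that $F\neq\emptyset$ and that Slater's condition fails. Let $\mathcal P$ be any generating set of $S^+$, and let $Q\subset\mathcal P\setminus\mathcal P^=$ be compact. We claim that the side conditions of [4, Theorem 4.1],

$$qg(x)\le0\quad\text{for all }q\in\mathcal P\setminus Q,$$

already imply $x\in F$.

Let $x$ satisfy them, and put $y=-g(x)$. Since Slater's condition fails, some unit vector $u$ has $u^Tg(\cdot)u=0$ on $F$. By [4, Lemma 2.2] there is $\hat x\in F$ with $qg(\hat x)<0$ on $Q$. An initial part of the segment from $\hat x$ to $x$ is therefore feasible, and convexity gives $u^Tyu\le0$.

Normalize the nonzero members of $\mathcal P$ to have trace one. Their closure contains every extreme point $vv^T$, $\|v\|=1$, of the base of $S^+$. The normalized set $Q$ is compact and omits $uu^T$. Hence $v^Tyv\ge0$ for all $v$ near $u$. It follows that $u^Tyu=0$ and $yu=0$. For any $w$ and small $\varepsilon>0$,

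$$\varepsilon^2w^Tyw=(u+\varepsilon w)^Ty(u+\varepsilon w)\ge0,$$

so $x\in F$.
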